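\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\!\mathrm{ar}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On Independence and Sub-Gaussianity in the Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random matrix with independent $1$-sub-Gaussian entries of variance $1$ preserves the squared distances between $n$ points of $\R^p$ up to a factor $1\pm\epsilon$ once it has about $8\ln(n)/\epsilon^2$ rows. We ask what remains of this guarantee if the matrix is isotropic and $1$-sub-Gaussian as a whole, with no independence at all. Lower tails are then only polynomial, and yet the guarantee survives. We determine its exact price: as $p$ and $n/p$ grow, the necessary and sufficient number of rows is equivalent to $\min\{8p\ln(n/p),\,p^2\}/\epsilon^2$. We also prove that the smallest possible rank of such a $d\times p$ matrix is exactly $\lceil dp/(d+p+2)\rceil$, a counterpart for the rank of Achlioptas' limit of $1/3$ for the proportion of non-zero entries.
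\end{abstract}

\section{Introduction}
Given points $x_1,\dots,x_n\in\R^p$ and a tolerance $\epsilon\in(0,1)$, the lemma of \citet{JL84} provides a $d\times p$ matrix $A$ with the quasi-isometry property
\begin{equation}\label{eq:JL}
\forall\, 1\leq i,j\leq n,\quad (1-\epsilon)\|x_i-x_j\|^2\leq\|Ax_i-Ax_j\|^2\leq(1+\epsilon)\|x_i-x_j\|^2
\end{equation}
for some $d$ of order $\ln(n)/\epsilon^2$. One usually takes $A=T/\sqrt d$, where $T$ has independent entries. These can be Gaussian, sparse \citep{Ach03}, or sub-Gaussian \citep{Mat08}. \citet{GP25} show that the Gaussian condition $d\geq 8\ln(n)/(\epsilon^2-\epsilon^3)$ is sufficient for every $1$-sub-Gaussian law of variance $1$, and that such a law vanishes with probability at most $2/3$. They also stress that the upper tail of a positive semidefinite quadratic form can be bounded without independence, as in \citet{HKZ12}. For dependent coordinates they give no lower tail, and they point to the absence of an isotropy assumption.

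It is natural to add this assumption, and to ask whether independence is then needed at all. Write $\langle U,T\rangle=\Tr(U^TT)$, and let $\cS_{d,p}$ be the class of random $d\times p$ matrices $T$ that are \emph{isotropic and $1$-sub-Gaussian}:
\begin{equation}\label{eq:class}
\forall\, U\in\R^{d\times p},\qquad \E\big[\langle U,T\rangle^2\big]=\|U\|_F^2\qquad\text{and}\qquad \E\big[e^{\langle U,T\rangle}\big]\leq e^{\|U\|_F^2/2}\;.
\end{equation}
For iid entries, this is the assumption of \citet{GP25}. \emph{For which $d$ does every $T\in\cS_{d,p}$ satisfy (\ref{eq:JL}) with positive probability?} It is not clear that any $d$ does. Indeed, for $\epsilon\leq1/2$, multiply a Gaussian matrix by a single factor $\sqrt{1\pm2\epsilon}$ with a random sign. The result is isotropic and sub-Gaussian with variance proxy $1+2\epsilon$, and it violates (\ref{eq:JL}) with a probability that tends to $1$ as $d\to\infty$.

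Vectors satisfying (\ref{eq:class}) are known as strictly sub-Gaussian \citep{BK00,BCG24}, but to our knowledge this question has not been studied. For independent coordinates, the two-sided Hanson-Wright inequality was recently obtained with the Gaussian constants \citep{Tilt}. For dependent coordinates, two-sided bounds of this strength rest on further assumptions, such as convex concentration \citep{Ada15} or smoothness of the cumulant generating function \citep{Spo23}. Under sub-Gaussianity alone, the bounds of \citet{Zaj18} are necessarily weaker, as the above example shows. Work on random matrices keeps some independence, either between the rows \citep{Oli16} or between any logarithmic number of entries \citep{CW09}.

This paper makes two contributions. The first one answers the question, with the sharp constant. When $p$ and $n/p$ are large, and uniformly in $\epsilon\in(0,1)$, the critical dimension is equivalent to
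\begin{equation}\label{eq:Gamma}
\frac{\Gamma(n,p)}{\epsilon^2}\;,\qquad\text{where}\qquad\Gamma(n,p)=\min\big\{8p\ln(n/p),\;p^2\big\}\;.
\end{equation}
In the range $\ln p\ll\ln n\ll p$, this is $p$ times the classical dimension $8\ln(n)/\epsilon^2$. Thus (\ref{eq:class}) does force a quasi-isometry, but not one that reduces the dimension. The result also has a statistical reading. If the rows of $T$ are $d$ uncorrelated and jointly strictly sub-Gaussian observations, then the worst-case sample size for estimating their covariance in operator norm is $p^2/\epsilon^2$, instead of the order $p/\epsilon^2$ of independent samples.

The second contribution is exact for all $d$ and $p$. Instead of asking how sparse a matrix of $\cS_{d,p}$ can be, we ask how small its rank can be, and the answer is $\lceil dp/(d+p+2)\rceil$. In particular, a square matrix can lose half of its rank, and a matrix with $(p-1)(p+2)$ rows can still have a non-trivial kernel almost surely.

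The outline is the following. Section~\ref{sec:single} treats the image of one vector. Section~\ref{sec:upper} gives a non-asymptotic sufficient condition for (\ref{eq:JL}), and Section~\ref{sec:limit} states the threshold (\ref{eq:Gamma}) and describes the matrices that attain it. The rank is the subject of Section~\ref{sec:rank}. The longest proof, that of the lower bound on the dimension, is deferred to Appendix~\ref{sec:proofs}.

\section{Random projections of a single vector}\label{sec:single}
We identify $\cS_{d,1}$ with a class of random vectors of $\R^d$. Condition (\ref{eq:class}) is preserved by transposition, by deleting rows, and by restricting $T$ to a subspace of $\R^p$. In particular, $Ty\in\cS_{d,1}$ for every unit vector $y$.

\subsection{Upper tails and variances}
Let $X$ be a $1$-sub-Gaussian vector and let $S$ be positive semidefinite. By \citet{HKZ12}, see also Proposition~3 of \citet{GP25}, for $0\leq 2\ell\|S\|_{op}<1$ and $t>0$,
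\begin{align}
\ln\E\big[e^{\ell X^TSX}\big]&\leq\ell\Tr S+\frac{\ell^2\|S\|_F^2}{1-2\ell\|S\|_{op}}\;,\label{eq:HKZ1}\\
\P\big(X^TSX>\Tr S+2\|S\|_F\sqrt t+2\|S\|_{op}t\big)&\leq e^{-t}\;.\label{eq:HKZ2}
\end{align}
If $X$ is also isotropic, the two sides of (\ref{eq:HKZ1}) agree to first order at $\ell=0$, and the second order gives $\Var[X^TSX]\leq2\|S\|_F^2$.

Now let $T\in\cS_{d,p}$ and $A=T/\sqrt d$. For a subspace $V\subset\R^p$ with orthogonal projector $P_V$, set
\[D(V)=\|AP_V\|_F^2-\dim V\;.\]
The variable $D(V)$ is centered, and it is additive over orthogonal sums of subspaces. Since $\|TP_V\|_F^2$ is the quadratic form of a projector of rank $d\dim V$ in the entries of $T$,
\begin{equation}\label{eq:D}
\P\left(D(V)>2\sqrt{\frac{t\dim V}{d}}+\frac{2t}{d}\right)\leq e^{-t}\qquad\text{and}\qquad\Var[D(V)]\leq\frac{2\dim V}{d}\;.
\end{equation}
By the first inequality, the upper bound in (\ref{eq:JL}) still holds for $d$ of order $\ln(n)/\epsilon^2$. Only the lower bound is at stake.

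\subsection{How heavy can the lower tail be?}
The variance turns out to be the only constraint.

\begin{proposition}\label{prop:cantelli}
If $X\in\cS_{d,1}$ and $\epsilon\in(0,1]$, then
\[\P\big(\|X\|^2\leq(1-\epsilon)d\big)\leq\frac{2}{2+d\epsilon^2}\;.\]
Whenever $d\epsilon^2+4\epsilon\geq2$, there is an $X\in\cS_{d,1}$ for which equality holds.
\end{proposition}
\begin{proof}
The bound is Cantelli's inequality for $\|X\|^2/d$, whose variance is at most $2/d$. For the equality, let $R$ take the values $a=1-\epsilon$ and $b=1+2/(d\epsilon)$, with $\P(R=a)=2/(2+d\epsilon^2)$. Let $X=\sqrt{dR}\,\theta$, where $\theta$ is uniform on the unit sphere and independent of $R$. Replacing $R$ by $R'\sim\chi^2_d/d$ gives a standard Gaussian vector, and $R$ has the same mean and variance as $R'$. By expanding $\E[e^{u^TX}]$ in series, it is enough to check that $\E[R^k]\leq\E[R'^k]$ for $k\geq3$.

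The third centered moments are $\frac2d(\frac{2}{d\epsilon}-\epsilon)$ and $8/d^2$, so the case $k=3$ is our assumption on $\epsilon$. For $k\geq4$, let $g$ be the cubic polynomial that matches $x^k$ and its derivative at $a$ and $b$. The third and fourth derivatives of $x^k$ are non-negative on $[0,\infty)$. Hence the leading coefficient of $g$ is non-negative, and $g(x)\leq x^k$ for $x\geq0$. It follows that $\E[R^k]=\E[g(R)]\leq\E[g(R')]\leq\E[R'^k]$.
\end{proof}

For $d=\epsilon=1$ we recover the bound $2/3$ of \citet{GP25}, and the extremal $X$ has Achlioptas' law. For large $d$, the proposition shows that a union bound over the pairs of points requires $d$ to be of order $n^2/\epsilon^2$.

\section{Random projections with dependent entries}\label{sec:main}
\subsection{Towards the minimal target dimension}\label{sec:upper}
A first sufficient condition follows from the second moment argument used for CountSketch by \citet{MM13} and \citet{NN13}. If $\theta$ is uniform on the unit sphere of $\R^p$ and $H$ is symmetric, then
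\begin{equation}\label{eq:sphere}
\E\big[(\theta^TH\theta)^2\big]=\frac{(\Tr H)^2+2\|H\|_F^2}{p(p+2)}\;.
\end{equation}
By (\ref{eq:D}), $\E[(\|Ay\|^2-1)^2]\leq2/d$ for every unit vector $y$. Averaging over $y$, we obtain
\begin{equation}\label{eq:frob}
\E\big[\|A^TA-I\|_F^2\big]\leq\frac{p(p+2)}{d}\;.
\end{equation}
Hence, if $d\geq p(p+2)/\epsilon^2$, then with positive probability $A$ is an $\epsilon$-quasi-isometry on the whole of $\R^p$.

For a finite set one can do better, by turning lower tails into upper tails. Since
\[\|Ay\|^2-1=D(\R^p)-D(y^\perp)\;,\]
the matrix can contract $y$ only if it contracts the whole space or expands $y^\perp$. The first event does not depend on $y$, and the second one is exponentially unlikely. Applying this remark along a chain of subspaces gives the following result.

\begin{theorem}\label{th:upper}
Let $T\in\cS_{d,p}$, $x_1,\dots,x_n\in\R^p$ and $\epsilon,\delta\in(0,1)$. Let $b\leq n$ be a power of two, and let $t=\ln\big(32n^2/(b^2\delta)\big)$. If
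\begin{equation}\label{eq:cond}
\epsilon\sqrt d\geq2\sqrt{pt}+17\sqrt{bt}+2\sqrt{p/\delta}\;,
\end{equation}
then $A=T/\sqrt d$ satisfies (\ref{eq:JL}) with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Write $b=2^J$. For $0\leq l\leq J$, cut $\{1,\dots,n\}$ into consecutive blocks of length $b2^{-l}$, the last one being possibly shorter. These partitions are nested, and level $l$ has at most $2^{l+1}n/b$ blocks.

Fix $i,j$ with $x_i\neq x_j$. Consider the union of the blocks of level $l$ that contain $i$ or $j$, and let $V_l$ be spanned by the differences between the points indexed by this union. Then $V_0\supset\dots\supset V_J$, and $V_J$ is the line spanned by $x_i-x_j$. Let $W_0=V_0^\perp$ and $W_l=V_{l-1}\cap V_l^\perp$ for $l\geq1$. We have $\dim W_0\leq p$. Between levels $l-1$ and $l$ the union loses at most $2b2^{-l}$ indices, so $\dim W_l\leq2b2^{-l}$. By additivity,
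\begin{equation}\label{eq:chain}
\frac{\|A(x_i-x_j)\|^2}{\|x_i-x_j\|^2}-1=D(V_J)=D(\R^p)-\sum_{l=0}^JD(W_l)\;.
\end{equation}

As the pair $(i,j)$ varies, each of $W_l$ and $V_l$ takes at most $4^{l+1}n^2/b^2$ values. We apply the tail bound in (\ref{eq:D}) with $(l+1)t$ in place of $t$ to all the possible $W_l$, and with $(J+1)t$ to all the possible $V_J$. As $e^{-t}\leq1/32$, the total probability of failure is at most $\frac\delta8\sum_{l\geq0}8^{-l}+\frac\delta8<\frac\delta2$. By Chebyshev's inequality, $D(\R^p)\geq-2\sqrt{p/(\delta d)}$ with probability at least $1-\delta/2$.

Suppose that all these bounds hold. Note that $\sum_{l\geq1}\sqrt{(l+1)2^{-l}}<4.9$, that $(J+1)(J+2)\leq3b$, and that $bt\leq d$ by (\ref{eq:cond}). Therefore
\[\sum_{l=0}^JD(W_l)\leq2\sqrt{\frac{pt}d}+14\sqrt{\frac{bt}d}+\frac{3bt}d\leq2\sqrt{\frac{pt}d}+17\sqrt{\frac{bt}d}\;,\]
and (\ref{eq:chain}) gives $D(V_J)\geq-\epsilon$. Since $J+1\leq b$, we also have $D(V_J)\leq4\sqrt{bt/d}\leq\epsilon$.
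\end{proof}

The dependence on $1/\delta$ is polynomial, which cannot be avoided in view of Proposition~\ref{prop:cantelli}.

\subsection{Theoretical limit to the target dimension}\label{sec:limit}
Both arguments look wasteful. The first one bounds an operator norm by a Frobenius norm, and the second one spends $p-1$ dimensions to control a single direction. Nevertheless, the better of the two is optimal, constant included.

\begin{theorem}\label{th:main}
For every $\eta\in(0,1)$ there is a constant $K$ such that the following holds for all $p\geq K$, $n\geq Kp$ and $\epsilon\in(0,1)$, where $\Gamma=\min\{8p\ln(n/p),p^2\}$.
\begin{enumerate}
\item[(i)] If $d\geq(1+\eta)\Gamma/\epsilon^2$, then (\ref{eq:JL}) holds with positive probability for every $T\in\cS_{d,p}$ and all $x_1,\dots,x_n\in\R^p$.
\item[(ii)] If $d\leq(1-\eta)\Gamma/\epsilon^2$, then there exist $T\in\cS_{d,p}$ and $x_1,\dots,x_n\in\R^p$ for which (\ref{eq:JL}) fails almost surely.
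\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (i)]
If $\Gamma=p^2$, we use (\ref{eq:frob}). Otherwise $L=\ln(n/p)<p/8$, and we apply Theorem~\ref{th:upper} with the power of two $b\in(p/(2L),p/L]$. For fixed $\delta$ and $L\to\infty$, we have $t\sim2L$ and $b/p\to0$. The right-hand side of (\ref{eq:cond}) is then equivalent to $\sqrt{8pL}$.
\end{proof}

When the ambient dimension is unrestricted, the critical dimension for large $n$ is of order $n/\epsilon^2$. For the upper bound, restrict $T$ to the span of the points and take $b>n/2$ in Theorem~\ref{th:upper}. For the lower bound, take $p=\lfloor n/K\rfloor$ in Theorem~\ref{th:main}. The union bound over the pairs thus loses a factor $n$.

Here is the idea behind (ii). Let $O$ be uniformly distributed among the $d\times p$ matrices with orthonormal columns. The Gram matrix of $\sqrt d\,O$ does not fluctuate, and this leaves some room in the sub-Gaussian inequality: with $M=U^TU$,
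\[\ln\E\big[e^{\sqrt d\langle U,O\rangle}\big]\approx\frac{\Tr M}2-\frac{\|M\|_F^2}{4d}\;.\]
We use this room to contract one normalized difference $y$ of the data, chosen at random. To preserve isotropy, we slightly expand all the other directions, so that $A^TA\approx I-\epsilon(yy^T-I/p)$. This multiplies the Laplace transform by about $\E\exp\big(\frac\epsilon2\langle M,I/p-yy^T\rangle\big)$. Since $M$ is positive semidefinite, only the \emph{lower} tail of $y^TMy$ matters. For well-chosen data this tail is sub-Gaussian, and the factor is at most about $\exp(\epsilon^2\|M\|_F^2/(4\Gamma))$. It fits in the available room precisely when $d\leq\Gamma/\epsilon^2$. Appendix~\ref{sec:proofs} turns these approximations into inequalities that hold for every $U$.

\section{En passant: the minimal rank of a sub-Gaussian matrix}\label{sec:rank}
A more drastic failure than (ii) is the loss of a whole subspace. This problem has an exact solution.

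\begin{theorem}\label{th:rank}
Let $d,p,r$ be positive integers. There exists $T\in\cS_{d,p}$ whose rank is almost surely at most $r$ if and only if
\[r\geq\frac{dp}{d+p+2}\;.\]
\end{theorem}
The minimal rank of a $p\times p$ matrix is thus $\lceil p/2\rceil$, and $T$ can be almost surely non-injective if and only if $d\leq(p-1)(p+2)$. As for Achlioptas' limit, a fourth moment gives the necessary condition, and a comparison of power series shows that it is sufficient.

The relevant series involve the zonal polynomials $C_\kappa$, indexed by the partitions $\kappa$ of the integers $k\geq0$. We recall what we need from \citet[Sections 7.2 to 7.4]{Mui82}. The polynomial $C_\kappa(M)$ is homogeneous of degree $k$ and symmetric in the eigenvalues of $M$. It is non-negative if $M\succeq0$, and $\sum_{\kappa\vdash k}C_\kappa(M)=(\Tr M)^k$. The box in row $i$ and column $j$ of $\kappa$ has \emph{content} $z=2(j-1)-(i-1)$, and we write $[a]_\kappa=\prod(a+z)$, the product being over the boxes. For $d\geq p$ and $O$ as above,
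\begin{equation}\label{eq:bessel}
\E\big[e^{\langle U,O\rangle}\big]=F_d(U^TU)\;,\qquad\text{where}\qquad F_d(M)=\sum_{k\geq0}\sum_{\kappa\vdash k}\frac{C_\kappa(M)}{2^k\,k!\,[d]_\kappa}\;.
\end{equation}
The sum is over the partitions with at most $p$ rows, and $F_d$ is an entire function of the symmetric matrix $M$. Finally, if $P$ is a uniformly distributed orthogonal projector of rank $r$ in $\R^p$, then
\begin{equation}\label{eq:proj}
\E\big[C_\kappa(PMP)\big]=C_\kappa(M)\,[r]_\kappa/[p]_\kappa\;,
\end{equation}
which vanishes if $\kappa$ has more than $r$ rows.

\begin{proof}[Proof of Theorem~\ref{th:rank}]
Suppose that $\Sigma=T^TT/d$ has rank at most $r$. Then $\|\Sigma\|_F^2\geq(\Tr\Sigma)^2/r$, and $\E[(\Tr\Sigma)^2]\geq p^2$ by isotropy. By (\ref{eq:D}) and (\ref{eq:sphere}),
\[1+\frac2d\geq\E\big[(\theta^T\Sigma\theta)^2\big]\geq\Big(1+\frac2r\Big)\frac{p}{p+2}\;,\]
which is equivalent to $r\geq dp/(d+p+2)$.

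Conversely, assume this inequality. By transposition we may suppose that $d\geq p$, so that $r\geq p^2/(2p+2)\geq p/4$. We may also suppose that $r<p$, since otherwise a Gaussian matrix will do. The assumption then reads $d\leq r(p+2)/(p-r)$. As rows can be deleted, it is enough to treat $d=\lfloor r(p+2)/(p-r)\rfloor$. Since $3r/(p-r)\geq1$, this value is at least $r(p-1)/(p-r)$. In other words,
\[\omega:=\frac{dp}r-d-p\in[-1,2]\;.\]
Let $T=\sqrt{dp/r}\;OP$, with $O$ and $P$ independent. By (\ref{eq:bessel}) and (\ref{eq:proj}),
\[\E\big[e^{\langle U,T\rangle}\big]=\sum_{k\geq0}\sum_{\kappa\vdash k}\frac{C_\kappa(U^TU)}{2^k\,k!}\prod_{\text{boxes of }\kappa}f(z)\;,\qquad f(z)=\frac{1+z/r}{(1+z/d)(1+z/p)}\;,\]
where $\kappa$ has at most $r$ rows, so that all the factors are positive. The term $k=1$ shows that $T$ is isotropic. To bound the series by $e^{\|U\|_F^2/2}$, it remains to show that each product is at most $1$.

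We have $(d+z)(p+z)-dp(1+z/r)=z(z-\omega)$, and the contents are integers. Hence $f(z)\leq1$, except if $z=1$ and $\omega>1$. In that case we pair each box of content $1$ with its left neighbor, which exists and has content $-1$. Since $\omega>0$ gives $1/r>1/d+1/p$,
\[f(1)f(-1)=\frac{1-r^{-2}}{(1-d^{-2})(1-p^{-2})}\leq1\;.\qedhere\]
\end{proof}

\appendix
\section{Proof of Theorem~\ref{th:main} (ii)}\label{sec:proofs}
Lemma~\ref{lem:haar} measures the room left by the matrix $O$, and Lemma~\ref{lem:data} constructs the data. They are combined in Section~\ref{sec:end}.

\subsection{The Laplace transform of a random orthonormal frame}
\begin{lemma}\label{lem:haar}
Let $\eta\in(0,1/8]$ and $d\geq4p/\eta^2$, and set $h(\mu)=\frac{1-3\eta}2\int_0^\mu\min(u/d,\eta)\,du$. For every positive semidefinite $p\times p$ matrix $M$,
\[g(M):=\ln F_d(dM)\leq\tfrac12\Tr M-\Tr h(M)\;.\]
\end{lemma}
\begin{proof}
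We use the differential equation that expresses $O^TO=I$, a classical tool for such integrals \citep{BG80,Mui82}, together with a lower bound on the Hessian of $g$. Let $a=d-p$, so that $a\geq\max(p,d/2)$. As $g$ is invariant under orthogonal conjugation, we may assume that $M=\Diag(\mu_1,\dots,\mu_p)$, and then $\nabla g(M)=\frac12\Diag(\nu_1,\dots,\nu_p)$ for some reals $\nu_j$. Let $U$ consist of $M^{1/2}$ followed by $a$ rows of zeros. Write $\E_U$ and $\Var_U$ for the law of $O$ tilted by $e^{\sqrt d\langle U,O\rangle}$.

\medskip\noindent{\bf The Hessian.}
Let $O_1$ be the top $p\times p$ block of $O$, and let $Q=I-O_1^TO_1$, so that $0\preceq Q\preceq I$. Given $O_1$, the bottom block is distributed as $O'Q^{1/2}$, where $O'$ is a uniform $a\times p$ matrix with orthonormal columns. For $H\succeq0$ and $s\geq0$, we place $(sH)^{1/2}$ in the zero rows of $U$ and obtain
\[g(M+sH)=g(M)+\ln\E_U\big[F_a(sd\,H_Q)\big]\;,\qquad H_Q=Q^{1/2}HQ^{1/2}\;.\]
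Since $C_{(2)}(H)=\frac13((\Tr H)^2+2\|H\|_F^2)$ and $C_{(1,1)}(H)=\frac23((\Tr H)^2-\|H\|_F^2)$,
\[\ln F_a(sH)=\frac{s\Tr H}{2a}+s^2\,\frac{(\Tr H)^2-a\|H\|_F^2}{4a^2(a-1)(a+2)}+O(s^3)\;.\]
The second derivative of $g$ at $M$ in the direction $H$ is therefore
\[g''[H]=\Var_U\Big[\frac{d\Tr H_Q}{2a}\Big]+d^2\,\E_U\Big[\frac{(\Tr H_Q)^2-a\|H_Q\|_F^2}{2a^2(a-1)(a+2)}\Big]\;.\]
Both sides are quadratic forms in $H$, so the identity extends to all symmetric $H$. As $\|H_Q\|_F\leq\|H\|_F$ and $(a-1)(a+2)\geq a^2$,
\begin{equation}\label{eq:hess}
g''[H]\geq-\frac{d^2}{2a^3}\|H\|_F^2\geq-\frac4d\|H\|_F^2\;.
\end{equation}

\medskip\noindent{\bf The gradient.}
The first two derivatives of $g(U^TU)$ with respect to $U_{ij}$ are the tilted mean and variance of $\sqrt d\,O_{ij}$. The mean is $\sqrt{\mu_j}\,\nu_j$ if $i=j$, and zero otherwise. The variance is $\nu_j$ if $i>p$, and $\nu_j+\mu_i\,g''[e_ie_j^T+e_je_i^T]$ if $i\leq p$. Set $u_j=\mu_j/d$ and $\bar u=\frac1p\sum_ju_j$. The identity $\sum_iO_{ij}^2=1$ and (\ref{eq:hess}) give
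\[\nu_j+u_j\nu_j^2\leq1+16p\bar u/d\;.\]
If instead we drop the variances of the first $p$ rows, we get $(a/d)\nu_j+u_j\nu_j^2\leq1$. Thus $\nu_j\leq2$, and $\nu_j+u_j\nu_j^2\leq1+2p/d$. By the assumptions on $\eta$ and $d$, the two bounds imply that
\[\nu_j+u_j\nu_j^2\leq1+\xi\;,\qquad\text{where }\xi=\tfrac\eta2\min(\bar u,\eta)\;.\]
Distinguishing the cases $\nu_j\geq1-\eta$ and $\nu_j<1-\eta$, we deduce that
\[\nu_j\leq1+\xi-(1-2\eta)\min(u_j,\eta)\;.\]
The convex function $u\mapsto\int_0^u\min(v,\eta)\,dv$ lies between $\frac12u\min(u,\eta)$ and $u\min(u,\eta)$. By Jensen's inequality, $\xi\sum_ju_j\leq\eta\sum_ju_j\min(u_j,\eta)$. Consequently,
\[\langle\nabla g(M),M\rangle=\frac12\sum_j\mu_j\nu_j\leq\sum_j\mu_j\Big(\frac12-h'(\mu_j)\Big)\;.\]
We apply this to $sM$, divide by $s$, and integrate over $s\in(0,1]$.
\end{proof}

\subsection{The data}
We need a bound for random signs. Its proof integrates one sign at a time, in the manner of \citet{Zie25}.

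\begin{lemma}\label{lem:signs}
Let $\sigma$ be uniform on $\{-1,1\}^m$, let $V$ be a matrix with $m$ columns, and let $M=V^TV$. For every vector $w$, $\E\big[e^{-\|V\sigma+w\|^2}\big]\leq\exp(-\Tr M+\|M\|_F^2)$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Multiplying $V$ and $w$ on the left by a suitable contraction replaces each eigenvalue $\lambda$ of $M$ by $\min(\lambda,1/2)$. This can only increase the left-hand side and decrease the right-hand side, so we assume that $M\preceq I/2$. Let $v$ be the last column of $V$, let $V'$ consist of the others, and set $M'=V'^TV'$ and $u=V'^Tv$. For every vector $z$,
\[\E\big[e^{-\|z+\sigma_mv\|^2}\big]=e^{-\|z\|^2-\|v\|^2}\cosh(2v^Tz)\leq e^{-\|v\|^2}e^{-z^T(I-2vv^T)z}\;.\]
We apply the induction hypothesis to $(I-2vv^T)^{1/2}V'$, whose Gram matrix $M'-2uu^T$ lies between $0$ and $M'$. The resulting exponent is at most $-\|v\|^2-\Tr M'+2\|u\|^2+\|M'\|_F^2\leq-\Tr M+\|M\|_F^2$.
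\end{proof}

We also use the following case of a theorem of \citet[Section 3]{ALPT11}, which \citet{FJ19} applied to centered rank-one matrices as we do below. Let $X_1,\dots,X_N$ be independent vectors of norm $\sqrt D$ in $\R^D$, whose one-dimensional marginals have sub-exponential norm at most $\psi$, and let $k\leq\min(N,D)$. There are absolute constants $c,C>0$ such that, with probability at least $1-Ce^{-c\sqrt k}$, every unit vector $a\in\R^N$ with at most $k$ non-zero coordinates satisfies
\begin{equation}\label{eq:ALPT}
\frac1D\Big\|\sum_ia_iX_i\Big\|^2\leq\frac32+C(1+\psi)^2\sqrt{k/D}\,\ln(eND)\;.
\end{equation}

\begin{lemma}\label{lem:data}
Let $\eta>0$. If $p$ and $n/p$ are large enough, there exist $n$ points of $\R^p$ and a random unit vector $y$, always proportional to a non-zero difference of two of them, such that $B=\E[yy^T]$ satisfies $\|B\|_{op}\leq p^{-1/2}$ and
\[\forall\, N\succeq0,\qquad\ln\E\big[e^{\langle N,B-yy^T\rangle}\big]\leq(1+\eta)\,\frac{\|N\|_F^2}{\Gamma(n,p)}\;.\]
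\end{lemma}
\begin{proof}
We argue along a sequence with $p\to\infty$ and $n/p\to\infty$. By extracting a subsequence, we may assume that $\ln n/\ln p$ either tends to infinity or is bounded. Discarding a coordinate and a point if necessary, we write $p=2m$ and $n=2n'$.

Draw $\sigma_1,\dots,\sigma_{n'},\sigma'_1,\dots,\sigma'_{n'}$ independently and uniformly in $\{-1,1\}^m$. The points are the $(\sigma_i,0)$ and the $(0,-\sigma'_j)$, and $y=(\sigma_i,\sigma'_j)/\sqrt p$ for a uniform pair $(i,j)$. The symbols $\E$ and $\P$ refer to this pair, the points being fixed. The symbol $\E_\sigma$ and the words ``with high probability'' refer to the draw of the points.

For $S\succeq0$ with $\|S\|_F=1$ and with $m\times m$ blocks $S_{11},S_{12},S_{22}$, let
\begin{equation}\label{eq:Z}
Z=\frac{\Tr S-p\,y^TSy}{\sqrt p}=-\frac{\langle S_{11},\sigma_i\sigma_i^T-I\rangle+\langle S_{22},\sigma'_j\sigma_j'^T-I\rangle+2\sigma_i^TS_{12}\sigma'_j}{\sqrt p}\;.
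\end{equation}
Note that $Z\leq\Tr S/\sqrt p\leq1$. Write $\Gamma=8pL$, so that $L=\min\{\ln(n/p),p/8\}\to\infty$, and let $\Lambda=L/(1+\eta/2)$. We show that with high probability, uniformly in $S$ and in $t\geq0$,
\begin{equation}\label{eq:goal}
\E[Z]=o(1)\qquad\text{and}\qquad\ln\E\big[e^{t(Z-\E[Z])}\big]\leq(1+o(1))\,s\;,\quad\text{where }s=\frac{t^2}{8\Lambda}\;.
\end{equation}
This proves the lemma: take $S$ of rank one in the first statement, and $N=t\sqrt p\,S$ in the second. In both cases below we use the inequality
\begin{equation}\label{eq:exp}
e^u\leq1+u+\tfrac12u^2e^{\max(u,0)}\;.
\end{equation}

\medskip\noindent{\bf Case $\ln n/\ln p\to\infty$.}
Here $n$ exceeds every fixed power of $p$. By Chebyshev's inequality and a union bound, with high probability all the joint moments of order at most $4$ of the coordinates of $\sqrt p\,y$ are within $p^{-10}$ of those of independent signs. Then $|\E[Z]|\leq p^{-8}$ and $\E[Z^2]\leq2/p+p^{-8}$. As $8\Lambda\leq p$, (\ref{eq:exp}) gives (\ref{eq:goal}) for $t\leq1/p$. For $t\geq16\Lambda$, (\ref{eq:goal}) follows from $Z-\E[Z]\leq2$.

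In the remaining range, let $M=tS/\sqrt p$. Then $\|M\|_F\leq2\sqrt p$ and $s=\frac p{8\Lambda}\|M\|_F^2\geq p^{-3}$. We have
\[\Phi(M):=\E\big[e^{tZ}\big]=\frac1{n'^2}\sum_{i,j}\varphi(\sigma_i,\sigma'_j)\;,\qquad\varphi(\sigma,\sigma')=\exp\big(\Tr M-(\sigma,\sigma')^TM(\sigma,\sigma')\big)\;.\]
Observe that $\Tr M_{11}\leq\sqrt{p/2}\,\|M_{11}\|_F\leq\Lambda+\frac p{8\Lambda}\|M_{11}\|_F^2$, and likewise for $M_{22}$. Together with Lemma~\ref{lem:signs}, this gives three bounds:
\begin{itemize}
\item the average of $\varphi$ over both arguments is at most $e^{\|M\|_F^2}\leq e^s$;
\item its average over $\sigma'$ is at most $\exp(\Tr M_{11}+\|M_{22}\|_F^2)\leq e^{\Lambda+s}$ for every $\sigma$, and symmetrically;
\item its maximum is at most $e^{\Tr M}\leq e^{2\Lambda+s}$.
\end{itemize}
We deduce a moment bound of the type given by \citet{GLZ00} for non-negative $U$-statistics. Expand $\Phi(M)^q$ as a sum over sequences of $q$ pairs, and integrate the last factor over those of its arguments that do not appear earlier. There are at most $n'^2$ choices of the last pair with two new indices, $2qn'$ with one, and $q^2$ with none. By induction,
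\[\E_\sigma\big[\Phi(M)^q\big]^{1/q}\leq e^s\big(1+qe^\Lambda/n'\big)^2\;.\]
We take $q=p^8$. Since $e^\Lambda\leq n^{1/(1+\eta/2)}$, eventually $qe^\Lambda/n'\leq p^{-4}$. By Markov's inequality, $\ln\Phi(M)\leq s+3p^{-4}$ except with probability $e^{-p^4}$.

The set $\{M\succeq0:\|M\|_F\leq2\sqrt p\}$ has a $p^{-6}$-net with at most $e^{p^3}$ elements. Moving $M$ by $p^{-6}$ changes $\ln\Phi(M)$ and $s$ by $O(p^{-4})$. Hence, with high probability, $\ln\Phi(M)-t\E[Z]\leq s+O(p^{-4})$ throughout the range. As $s\geq p^{-3}$, this proves (\ref{eq:goal}).

\medskip\noindent{\bf Case $n\leq p^\tau$ for a fixed $\tau\geq1$.}
Now $L=\ln(n/p)\leq\tau\ln p$ for large $p$. The off-diagonal entries of $\sigma_i\sigma_i^T-I$ form a vector of norm $\sqrt D$ in $\R^D$, where $D=m(m-1)$. Its marginals are uniformly sub-exponential by the Hanson-Wright inequality for signs. We apply (\ref{eq:ALPT}) with $k=\min(n',\lfloor p^{3/2}\rfloor)$. With high probability,
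\begin{equation}\label{eq:RIP}
\Big\|\sum_ia_i(\sigma_i\sigma_i^T-I)\Big\|_F\leq p\,\|a\|\qquad\text{for all $a$ with at most $k$ non-zero coordinates,}
\end{equation}
and the same holds for the $\sigma'_j$.

\smallskip\emph{The variance.} Let $v=p/k$, so that $p^{-1/2}\leq v\leq2e^{-L/(2\tau)}$. By duality, (\ref{eq:RIP}) bounds the sum of $\langle H,\sigma_i\sigma_i^T-I\rangle^2$ over any $k$ indices by $p^2\|H\|_F^2$. Hence $\E[\langle H,\sigma_i\sigma_i^T-I\rangle^2]\leq pv\|H\|_F^2$. With $H$ of rank one, this gives $\|\E[\sigma_i\sigma_i^T]\|_{op}\leq1+\sqrt{pv}\leq2\sqrt{pv}$, and therefore $\E[(\sigma_i^TS_{12}\sigma'_j)^2]\leq4pv$. By (\ref{eq:Z}), $\E[Z^2]\leq36v$. In particular, $\E[Z]=o(1)$.

\smallskip\emph{Matchings.} Fix a small $\alpha>0$, and let $k_0=\lceil16p/\alpha^2\rceil$, which is eventually less than $k$. We view the pairs $(i,j)$ as the edges of a complete bipartite graph. For a matching of $k_0$ edges, let $\Xi=\sum\sigma_i\sigma_j'^T$, the sum being over these edges. Given the $\sigma_i$, the variable $\|\Xi\|_F^2$ is a positive semidefinite quadratic form in independent signs. Its trace is $k_0m^2$, and by (\ref{eq:RIP}) its operator norm is at most $k_0+p\sqrt{k_0}=O(p^{3/2})$. There are at most $n^{2k_0}$ matchings. By (\ref{eq:HKZ2}) at level $3k_0\ln n$, with high probability they all satisfy
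\[\|\Xi\|_F^2\leq2k_0m^2+O(k_0p^{3/2}\ln p)\leq k_0p^2\;.\]
By (\ref{eq:Z}) and (\ref{eq:RIP}), for every $S$ the average of $Z$ over any such matching is at most $4\sqrt{p/k_0}\leq\alpha$.

\smallskip\emph{Stars.} Consider $k_0$ edges with a common endpoint, say $i$. Let $\bar\sigma$ and $\bar C$ be the averages of $\sigma'_j$ and of $\sigma'_j\sigma_j'^T$ over these edges. By (\ref{eq:RIP}), $\|\bar C-I\|_F\leq p/\sqrt{k_0}$, and so $\|\bar\sigma\|^2\leq\|\bar C\|_{op}\leq2p/\sqrt{k_0}$. A matrix of second moments dominates the corresponding covariance matrix. Since $S\succeq0$, the average of $p\,y^TSy$ over the star is thus at least
\[\langle S_{22},\bar C-\bar\sigma\bar\sigma^T\rangle\geq\Tr S_{22}-3p/\sqrt{k_0}\;.\]
The average of $Z$ is then at most $\Tr S_{11}/\sqrt p+\alpha\leq1/\sqrt2+\alpha$.

\smallskip\emph{Conclusion.} The edges where $Z>\alpha$ contain no matching of size $k_0$. By K\H{o}nig's theorem, they are covered by fewer than $k_0$ vertices. Each of these vertices meets fewer than $k_0$ edges where $Z>1/\sqrt2+\alpha$. With $\rho=k_0/n'=O(e^{-L})$, we have shown that
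\[\P(Z>\alpha)\leq\rho\qquad\text{and}\qquad\P\big(Z>1/\sqrt2+\alpha\big)\leq\rho^2\;.\]
Eventually $|\E[Z]|\leq\alpha$. We use (\ref{eq:exp}), and then the inequality $zt\leq s+2z^2\Lambda$:
\begin{align*}
\E\big[e^{t(Z-\E[Z])}\big]&\leq1+\frac{t^2}2\Big(36v\,e^{2\alpha t}+4\rho\,e^{(1/\sqrt2+2\alpha)t}+4\rho^2e^{(1+\alpha)t}\Big)\\
&\leq1+4\Lambda s\,e^s\Big(36v\,e^{8\alpha^2\Lambda}+4\rho\,e^{(1+3\alpha)^2\Lambda}+4\rho^2e^{2(1+\alpha)^2\Lambda}\Big)\;.
\end{align*}
We choose $\alpha$ such that $8\alpha^2<1/(2\tau)$ and $(1+3\alpha)^2<1+\eta/2$. The last bracket is then exponentially small in $L$. The right-hand side is $1+o(1)\,se^s\leq e^{(1+o(1))s}$, which proves (\ref{eq:goal}).
\end{proof}

\subsection{The matrix}\label{sec:end}
Up to renaming $\eta$, it is enough to treat $\eta\leq1/8$ and $d\leq(1-6\eta)\Gamma/\epsilon^2$. Let $x_1,\dots,x_n$, $y$ and $B$ be given by Lemma~\ref{lem:data}, and let $\beta=\|B\|_{op}\in(0,p^{-1/2}]$. For $\gamma\in(0,1]$ and $O$ independent of $y$, define
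\[R=I-\gamma B\qquad\text{and}\qquad T=\sqrt d\;O\,(I-\gamma yy^T)^{1/2}R^{-1/2}\;.\]
We claim that, for $p$ large enough,
\begin{equation}\label{eq:claim}
4p/\eta^2\leq d\leq(1-5\eta)\Gamma/\gamma^2\quad\Longrightarrow\quad T\in\cS_{d,p}\;.
\end{equation}

Fix $U$, and let $M=R^{-1/2}U^TUR^{-1/2}$ and $M_y=M-\gamma M^{1/2}yy^TM^{1/2}\succeq0$. Given $y$, the variable $\langle U,T\rangle$ has second moment $\Tr M_y$ and exponential moment $F_d(dM_y)$. Since
\[\E[\Tr M_y]=\Tr M-\gamma\langle M,B\rangle=\Tr(MR)=\|U\|_F^2\;,\]
the matrix $T$ is isotropic.

Let $\phi(\mu)=\mu/2-h(\mu)$, with $h$ as in Lemma~\ref{lem:haar}, and let $N=M\phi'(M)$, so that $0\preceq N\preceq M/2$. The function $\phi$ is concave, and hence so is $\Tr\phi$. By Lemma~\ref{lem:haar},
\[\ln F_d(dM_y)\leq\Tr\phi(M_y)\leq\Tr\phi(M)-\gamma\,y^TNy\;.\]
Averaging over $y$, we get
\begin{equation}\label{eq:final}
\ln\E\big[e^{\langle U,T\rangle}\big]-\tfrac12\|U\|_F^2\leq-\Tr h(M)+\gamma\langle Mh'(M),B\rangle+\ln\E\big[e^{\gamma\langle N,B-yy^T\rangle}\big]\;.
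\end{equation}
As $\mu h'(\mu)\leq2h(\mu)$, the second term on the right is at most $2\beta\Tr h(M)$. For the third one, write $N=N_1+N_2$, where $N_1$ corresponds to the eigenvalues $\mu\leq\eta d$ of $M$ and $N_2$ to the others. We have $h(\mu)=(1-3\eta)\mu^2/(4d)$ in the first range, and $h(\mu)\geq\eta\mu/8$ in the second. Therefore
\[\|N_1\|_F^2\leq\frac{d\Tr h(M)}{1-3\eta}\qquad\text{and}\qquad\gamma\langle N_2,B-yy^T\rangle\leq\beta\Tr N_2\leq\frac{4\beta}\eta\Tr h(M)\;.\]
By Lemma~\ref{lem:data} applied to $\gamma N_1$, the right-hand side of (\ref{eq:final}) is at most
\[\Big(-1+2\beta+\frac{4\beta}\eta+\frac{(1+\eta)\gamma^2d}{(1-3\eta)\Gamma}\Big)\Tr h(M)\leq\Big(-\eta+2\beta+\frac{4\beta}\eta\Big)\Tr h(M)\;.\]
This is non-positive for large $p$, which proves (\ref{eq:claim}).

We now apply $A=T/\sqrt d$ to the points $R^{1/2}x_1,\dots,R^{1/2}x_n$. The vector $z=R^{1/2}y$ is always proportional to one of their non-zero differences, and
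\[\frac{\|Az\|^2}{\|z\|^2}\leq\frac{1-\gamma}{1-\gamma\beta}\;.\]
Suppose first that $d\geq d_0:=\lceil4p/\eta^2\rceil$, and take $\gamma=\min\{1,\epsilon/(1-\beta)\}$. For large $p$, the assumption of (\ref{eq:claim}) holds. The above bound is $0$ if $\gamma=1$, and it equals $1-\epsilon/(1-\gamma\beta)<1-\epsilon$ otherwise. Thus (\ref{eq:JL}) fails almost surely.

Suppose finally that $d<d_0$. We make the construction with $d_0$ rows and $\gamma=1$, which (\ref{eq:claim}) allows because $\Gamma/p\to\infty$, and we keep the first $d$ rows. The resulting matrix belongs to $\cS_{d,p}$ and sends $z$ to zero, so that (\ref{eq:JL}) again fails almost surely. \qed

\end{document}
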